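# No Coins, a Quarter of the Value: The Price of Derandomizing Preemptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Karbasi and Kazemi showed that randomly skipping most of a stream extends the deterministic $4p$-approximation for monotone submodular maximization under a $p$-matchoid constraint to non-monotone objectives. Their algorithm has ratio $4p+2-o(1)$ and stores a single feasible set. We determine what is lost when the randomness is removed. Among deterministic algorithms that keep one feasible set and finally output a subset of it, the optimal ratio lies between $16p-12$ and $16p-4$ for every $p$. Asymptotically, subsampling is therefore worth a factor of exactly four. In the online model with preemption, where the kept set must itself be good at all times, we prove the larger lower bound $(12+8\sqrt2)p-O(1)\approx 23.3p$ and give a deterministic $(36+o(1))p$-competitive algorithm. The best earlier lower bound was $4p-2-o(1)$. Our lower bounds allow unlimited computation, and they hold for directed cut functions under $p$ partition matroids. They also apply to randomized algorithms that face an adaptive adversary or must succeed with high probability.

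## 1 Introduction

Many summarization tasks ask for a feasible subset of a data stream that maximizes a submodular function. Objectives that reward diversity are often non-monotone, since a redundant item can make a summary worse. The leanest algorithms for such tasks are *preemptive*. They hold one feasible set, and an element that is rejected or removed from this set is lost for good.

For monotone objectives and a $p$-matchoid constraint, a deterministic preemptive algorithm achieves ratio $4p$ [CK15, CGQ15]. Feldman, Karbasi and Kazemi [FKK18] ran this algorithm on a random sample of the stream. The resulting algorithm, Sample-Streaming, has expected ratio $4p+2-o(1)$ for all non-negative submodular objectives. It also works in the online model with preemption of Buchbinder, Feldman and Schwartz [BFS15].

Thus, with subsampling, non-monotonicity costs only an additive constant in the guarantee. However, the guarantee now holds only in expectation, and only for a stream that does not react to the summary. It is natural to ask whether these two caveats can be removed. The known lower bounds leave room for this. The strongest one for deterministic algorithms and $p\ge2$ is due to Ashwinkumar [Ash11], uses linear objectives, and equals
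$$\rho_p=\big(\sqrt p+\sqrt{p-1}\big)^2=4p-2-o(1).$$
The ratio of Sample-Streaming is $\rho_{p+1}$, which is larger by less than five.

In this paper we show that removing the caveats costs a multiplicative factor, and we find the factor. No deterministic preemptive algorithm has ratio below $4\rho_p$, even if it is credited with the best subset of its final set. A simple algorithm matches this bound up to an additive $8$. If the algorithm is judged by the set it holds and does not know when the stream ends, the lower bound rises to $(3+2\sqrt2)\rho_p$. For $p\ge2$ this separates the two ways of judging an algorithm. For a single matroid it equals $3+2\sqrt2\approx5.828$, whereas the earlier bound for arbitrary deterministic algorithms was about $2.618$ [CHJKT17]. Table 1 summarizes the results.

**Table 1.** Preemptive algorithms for a $p$-matchoid constraint.

| Algorithm | Objective | Judged by | Lower bound | Upper bound | Reference |
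|---|---|---|---|---|---|
| Deterministic | Linear | held set | $4p-2-o(1)$ | $4p$ | [Ash11, CGQ15] |
| Deterministic | Monotone | held set | $4p-2-o(1)$ | $4p$ | [Ash11, CGQ15] |
| Randomized | Non-monotone | held set | $\Omega(p/\log p)$ | $4p+2-o(1)$ | [FNSZ22, FKK18] |
| Deterministic | Non-monotone | final subset | $16p-8-o(1)$ | $16p-4-o(1)$ | This paper |
| Deterministic | Non-monotone | held set | $(12+8\sqrt2)p-O(1)$ | $(36+o(1))p$ | This paper |

### 1.1 Additional Related Work

For unconstrained non-monotone maximization, [BFS15] proved a lower bound of about $2.28$ for deterministic preemptive algorithms, and a lower bound of $4$ when preemption is forbidden. Both use directed cut functions. Bar-Noy and Lampis [BL12] studied a different online model for directed cuts, including acyclic graphs and adaptive adversaries. Chan et al. [CHJKT17] proved a lower bound of $4$ under a partition matroid for deterministic algorithms that make only strictly improving moves.

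For randomized preemptive algorithms, Feldman et al. [FNSZ22] proved a lower bound of $\Omega(p/\log p)$, and Assadi, Jiang and Xiang [AJX26] proved a lower bound of $2$ for unweighted matching. Hajiaghayi, Mittal and Monemizadeh [HMM26] recently determined the optimal single-pass streaming ratios for one matroid. In their setting, non-monotone objectives are harder than monotone ones only when the number of queries is limited.

Some deterministic streaming algorithms handle non-monotone objectives by keeping several solutions side by side [CGQ15, MJK18, HKFK20]. They are not preemptive, so our lower bounds do not apply to them.

### 1.2 Our Technique

Our adversary plays many disjoint copies of a finite version of the construction of [Ash11]. Each copy leaves the algorithm with at most one element, its *survivor*, and gives the optimum almost $\rho_p$ times as much weight. We then let survivors reduce the value of later elements. The optimum avoids the survivors and is unaffected. This step needs the adversary to know which elements survived, and subsampling hides exactly this information.

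For the first lower bound, the reduction is a moving average over recent survivors. It forces every set of survivors to lose about three quarters of the total weight of the survivors. This is an online, weighted counterpart of a fact due to Alon et al. [ABGLS07]: in some acyclic digraphs, every directed cut contains only a $1/4+o(1)$ fraction of the arcs.

The second lower bound needs an adversary that also reacts to what the algorithm discards. We mix the moving average with a penalty spread over the elements still held. The mixture is chosen so that one parabola bounds the values of all subsets of the held set. If the algorithm holds too much, its present value is low. If it holds too little, the parabola stops growing. The best compromise retains a $3-2\sqrt2$ fraction of the weight.

Our first algorithm combines known ideas, namely the exchange rule of [Ash11, CK15, CGQ15] and the use of two disjoint solutions that compete for each element [AKS19, CK21, BDKP24]. The only change is that the union of the two solutions is kept feasible. The second algorithm uses more parts, and discards some of them whenever this sufficiently raises the value certified for the others.

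## 2 Preliminaries

Let $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular. We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(u\mid S)$ for $f(S+u)-f(S)$. Submodularity and non-negativity imply that both $f(X\cup Y)$ and $f(X\cap Y)$ are at most $f(X)+f(Y)$. For numbers $w(u)$ attached to elements, $w(X)$ denotes their sum over $X$.

A *$p$-matchoid* is given by matroids $(\mathcal N_\ell,\mathcal I_\ell)$, $1\le\ell\le m$, such that each element lies in at most $p$ of the sets $\mathcal N_\ell$. A set $S$ is *independent* if $S\cap\mathcal N_\ell\in\mathcal I_\ell$ for all $\ell$. We denote by $k$ the largest size of an independent set, and by $OPT$ an independent set of maximum value. In our hard instances the elements are the edges of a $p$-partite $p$-uniform hypergraph, with parallel edges allowed, and the independent sets are the matchings. This constraint is an intersection of $p$ partition matroids.

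The elements arrive in an order $u_1,\dots,u_n$. A *preemptive algorithm* starts with $S_0=\varnothing$. When $u_i$ arrives, it may inspect $f$ and every matroid on all subsets of $\{u_1,\dots,u_i\}$. It must then choose an independent set $S_i\subseteq S_{i-1}+u_i$. We measure it in two ways.

- It has *approximation ratio* $\alpha$ if, after the stream ends, it outputs a set $X\subseteq S_n$ with $\alpha f(X)\ge f(OPT)$. Here the algorithm may know $n$ in advance.
- It is *$\alpha$-competitive* if it does not know $n$ and always has $\alpha f(S_n)\ge f(OPT)$. This is the model of [BFS15].

Sample-Streaming meets the second, stronger requirement in expectation with $\alpha=\rho_{p+1}$. Note that $4p-3\le\rho_p<4p-2$. Our main results are the following two lower bounds. They place no limit on time, memory or queries, and they hold for weighted directed cut functions under $p$ partition matroids.

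**Theorem 1.** *For every $p\ge1$, no deterministic preemptive algorithm has approximation ratio smaller than $4\rho_p\ge16p-12$.*

**Theorem 2.** *For every $p\ge1$, no deterministic preemptive algorithm has competitive ratio smaller than $(3+2\sqrt2)\rho_p$.*

The next two theorems hold for all non-negative submodular functions and all $p$-matchoids.

**Theorem 3.** *There is a deterministic preemptive algorithm with approximation ratio $2\rho_{2p}<16p-4$. It uses $O(k)$ memory and $O(km)$ oracle queries per element.*

**Theorem 4.** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a deterministic preemptive algorithm that is $((36+\varepsilon)p+C_\varepsilon)$-competitive for every $p$. It uses $O_\varepsilon(k)$ memory and $O_\varepsilon(km)$ oracle queries per element.*

## 3 Lower Bounds

This section proves Theorems 1 and 2. We describe adversaries that watch the set held by the algorithm. A deterministic algorithm can be simulated in advance, so such an adversary yields a fixed hard input.

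Fix $p$ and a number $0<\rho<\rho_p$. Our building block is a bounded version of the construction of [Ash11], which we call a *gadget*. Its proof appears in Section 3.1.

**Proposition 5.** *There are an integer $D=D(p,\rho)$ and an adaptive strategy that presents at most $D$ edges of a $p$-partite hypergraph, with weights $w(e)\in\{1,\dots,D\}$, such that the following hold when it stops, whatever decisions the algorithm makes.*

- *The algorithm holds at most one of these edges. We call it the* survivor. *The* mass *$a$ of the gadget is the weight of the survivor, or $1$ if there is none.*
- *Some matching of presented edges does not contain the survivor and has weight at least $\rho a$.*

The adversary plays gadgets one after another on disjoint vertex sets. Let $G_g$ be the edge set of the $g$-th gadget, and let $a_g$ be its mass. Before starting gadget $g$, the adversary fixes a *penalty* $z_g$. This is an assignment of non-negative numbers, with sum at most $1$, to the survivors of earlier gadgets. All other elements are assigned $0$. The objective is
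$$f(X)=\sum_g w(X\cap G_g)\,\big(1-z_g(X)\big).$$
The value of a set is determined as soon as its elements have arrived, so all queries can be answered consistently.

For a set $X$ of survivors, let $x_g=1$ if $X$ contains a survivor of gadget $g$, and let $x_g=0$ otherwise.

**Observation 6.** *The function $f$ is a weighted directed cut function, and hence is non-negative and submodular. Suppose a gadget has just ended, and let $T$ be the total mass so far. Then $f(OPT)\ge\rho T$, the algorithm holds only survivors, and every set $X$ of survivors satisfies*
$$f(X)=w(X)-\sum_g a_gx_gz_g(X).$$

*Proof.* For $u\in G_g$, draw an arc of weight $w(u)z_g(v)$ from $u$ to each earlier survivor $v$. Send the rest of the weight $w(u)$ to an extra sink that is not in the ground set. The arcs leaving $X$ then have total weight $f(X)$.

The union of the matchings from Proposition 5 is a matching without survivors. Its value therefore equals its weight, which is at least $\rho T$. The other claims follow from the definitions. ∎

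We now define the penalty behind Theorem 1. Consider a run of consecutive gadgets, numbered $1,\dots,t$, and a parameter $L\ge D$. The *moving average* of the run is given by
$$y_1(X)=0,\qquad y_{g+1}(X)=\Big(1-\frac{a_g}L\Big)y_g(X)+\frac{a_g}L\,x_g .$$
By induction, $y_g$ is a valid penalty for gadget $g$.

**Lemma 7.** *Suppose the run has total mass at most $W$. Let $X$ be a set of survivors, and let $b=\sum_{g=1}^ta_gx_g$. Then*
$$\sum_{g=1}^ta_gx_gy_g(X)\ \ge\ \frac{b^2}{W+2L}-\frac{DW}{2L}.$$

*Proof.* Write $y_g$ for $y_g(X)$, which lies in $[0,1]$. The definition gives $L(y_{g+1}-y_g)=a_g(x_g-y_g)$, and consequently
$$\frac L2\big(y_{g+1}^2-y_g^2\big)=a_gy_g(x_g-y_g)+\frac{a_g^2}{2L}(x_g-y_g)^2 .$$
The last term is at most $a_gD/(2L)$. Summing each of the two identities over $g$ yields
$$b=\sum_{g=1}^ta_gy_g+Ly_{t+1},\qquad\quad \sum_{g=1}^ta_gx_gy_g\ge\sum_{g=1}^ta_gy_g^2+\frac L2y_{t+1}^2-\frac{DW}{2L}.$$
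By the first relation and the Cauchy–Schwarz inequality,
$$b^2\le(W+2L)\Big(\sum_{g=1}^ta_gy_g^2+\frac L2y_{t+1}^2\Big).$$
Substituting this into the second relation proves the lemma. ∎

*Proof of Theorem 1.* Play $t\ge D^2$ gadgets with $z_g=y_g$ and $L=\sqrt t$. Their total mass $T$ is at least $t$. By Observation 6 and Lemma 7, every subset $X$ of the final set satisfies
$$f(X)\le w(X)-\frac{w(X)^2}{T+2L}+\frac{DT}{2L}\le\frac{T+2L}4+\frac{DT}{2L}\le\Big(\frac14+\frac{D+1}{2\sqrt t}\Big)T .$$
On the other hand, $f(OPT)\ge\rho T$. The adversary can announce $n=Dt$ in advance and complete the stream with edges of weight zero on new vertices, which affect neither bound. The theorem follows by letting $t\to\infty$ and then $\rho\to\rho_p$. ∎

We turn to Theorem 2. Let $\sigma=3-2\sqrt2=1/(3+2\sqrt2)$, and fix $0<\varepsilon<1$. Set $L=2D/\varepsilon$. Choose $B\ge D$ large enough that, with $W=B+D$ and $\Lambda=W+2L$,
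$$\kappa:=\frac{\sigma\Lambda}{(\sigma+\varepsilon)B}<1 .$$
Finally, set $M_0=2W^2/(\varepsilon B)$. Since $W\le2B$, these choices give
$$\frac{DW}{2L}+\frac{W^2}{M_0}\le\varepsilon B. \tag{1}$$

The adversary groups the gadgets into *blocks*. A block ends as soon as its mass reaches $B$, so its mass lies between $B$ and $W$. Let $Q_i$ be the set held by the algorithm after $i$ blocks, with $Q_0=\varnothing$.

The adversary also maintains a number $M_i$. Let $\xi_i$ be the point of $[1/2,1]$ closest to $w(Q_i)/M_i$, and let $\gamma_i=(1-\xi_i)/\xi_i\in[0,1]$. In block $i+1$, the adversary restarts the moving average and uses the penalties
$$z_g(X)=\frac{2\gamma_i}{M_i}\,w(X\cap Q_i)+(2\xi_i-1)\,y_g(X).$$
It then sets
$$M_{i+1}=M_i+\Delta_i,\qquad\text{where}\quad\Delta_i=\Lambda\cdot\frac{2\xi_i-1}{\xi_i^2}.$$

These penalties are valid. Indeed, either $w(Q_i)/M_i\le\xi_i$, or $\xi_i=1$ and $\gamma_i=0$. In both cases the first term of $z_g$ is at most $2(1-\xi_i)$, while the second is at most $2\xi_i-1$.

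The next lemma shows that $M_i$ controls everything the algorithm can still extract from $Q_i$.

**Lemma 8.** *For every $i\ge0$ and every $X\subseteq Q_i$,*
$$f(X)\le w(X)-\frac{w(X)^2}{M_i}+i\varepsilon B.$$

*Proof.* We use induction on $i$. The case $i=0$ is trivial. Let $X\subseteq Q_{i+1}$, and put $h=w(X\cap Q_i)$ and $b=w(X\setminus Q_i)$. Discarded elements cannot return, so $X\setminus Q_i$ consists of survivors of block $i+1$, and $b\le W$.

We omit the index $i$ from $M$, $\xi$, $\gamma$ and $\Delta$. The penalties of the first $i$ blocks do not involve $X\setminus Q_i$. Hence the induction hypothesis and Lemma 7 give
$$
\begin{aligned}
f(X)&=f(X\cap Q_i)+b-\frac{2\gamma hb}M-(2\xi-1)\sum_{g\text{ in block }i+1}a_gx_gy_g(X)\\
&\le h+b-\frac{h^2+2\gamma hb}M-\frac{(2\xi-1)b^2}\Lambda+i\varepsilon B+\frac{DW}{2L}\\
&\le h+b-\Big[\frac{(h+\gamma b)^2}M+\frac{(2\xi-1)b^2}\Lambda\Big]+(i+1)\varepsilon B .
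\end{aligned}
$$
The last step uses $\gamma^2b^2/M\le W^2/M_0$ and (1). By the Cauchy–Schwarz inequality, the product of the bracket and $M+\Delta$ is at least
$$\Big(h+\gamma b+b\sqrt{\Delta(2\xi-1)/\Lambda}\Big)^2=\Big(h+\frac{1-\xi}\xi\,b+\frac{2\xi-1}\xi\,b\Big)^2=(h+b)^2 .$$
Thus the bracket is at least $w(X)^2/M_{i+1}$, as required. ∎

*Proof of Theorem 2.* The adversary ends the stream after the first block $i\ge1$ for which $f(Q_i)<(\sigma+2\varepsilon)iB$. At that point $f(OPT)\ge\rho\,iB$, so the competitive ratio exceeds $\rho/(\sigma+2\varepsilon)$. Since $\varepsilon>0$ and $\rho<\rho_p$ are arbitrary, it remains to show that such a block exists.

Suppose none of the blocks $1,\dots,N$ qualifies. Put $x=w(Q_i)/M_i$. The definition of $\xi_i$ implies $x(1-x)\le\xi_i(1-\xi_i)$. Applying Lemma 8 to $X=Q_i$, we obtain
$$M_i\,\xi_i(1-\xi_i)\ge(\sigma+\varepsilon)\,iB\qquad(1\le i\le N). \tag{2}$$
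On the other hand, $2\xi_i+1/\xi_i\ge2\sqrt2$, and therefore
$$\Delta_i\,\xi_i(1-\xi_i)=\Lambda\Big(3-2\xi_i-\frac1{\xi_i}\Big)\le\sigma\Lambda. \tag{3}$$
Dividing (3) by (2) gives $\Delta_i/M_i\le\kappa/i$. Moreover, $M_1=M_0$ because $\xi_0=1/2$. Hence
$$M_N\le M_0\prod_{i=1}^{N-1}\Big(1+\frac\kappa i\Big)\le M_0\,(eN)^\kappa .$$
But (2) also gives $M_N\ge4\sigma NB$. Since $\kappa<1$, this bounds $N$ by a constant that depends only on $p$, $\rho$ and $\varepsilon$. ∎

*Remark.* No other choice of penalties improves the constant $\sigma$. Let $\lambda=\sqrt2-1$. Consider a player who receives a survivor from every gadget, and who discards $v$ from the held set $S$ whenever $f(v\mid S-v)<-\lambda w(v)$. The quantity $f(S)+\lambda w(S)$ grows by at least $\lambda a_g$ with gadget $g$, and discarding never lowers it. Since $f$ is quadratic, once no element can be discarded we have
$$2f(S)=w(S)+\sum_{v\in S}f(v\mid S-v)\ge(1-\lambda)w(S).$$
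Together, these facts give $f(S)\ge\frac{\lambda(1-\lambda)}{1+\lambda}T=\sigma T$.

Our adversaries win against every sequence of decisions, which has the following consequence for randomized algorithms.

**Corollary 9.** *The bounds of Theorems 1 and 2 hold for randomized preemptive algorithms when the adversary sees the held set. Moreover, for every $\alpha$ below the respective bound there is $\delta=\delta(p,\alpha)>0$ such that every randomized preemptive algorithm misses the ratio $\alpha$ with probability at least $\delta$ on some arbitrarily long inputs that are fixed in advance.*

*Proof.* The first claim is immediate from the proofs above. For the second, start the stream with any fixed number of weight-zero edges on separate vertices, and let the adversary ignore them. The rest of the game has bounded length, and there are boundedly many decisions about gadget edges at each step. Hence the adversary can produce at most $K=K(p,\alpha)$ different inputs. For each outcome of its random bits, the algorithm fails on at least one of them. So on one of these inputs it fails with probability at least $1/K$. ∎

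### 3.1 Proof of Proposition 5

For $p=1$, present two edges of weight $1$ on the same vertex. At least one of them is not held, and $\rho<1$.

Now let $p\ge2$. We may assume $\rho>1$. Fix $R\in(\rho,\rho_p)$ and an integer $w_0\ge\rho R/(R-\rho)$. The strategy stops as soon as, after some decision of the algorithm, the second property of the proposition holds.

The strategy first presents an edge $e_0$ of weight $w_0$, and then plays rounds $0,1,2,\dots$. At the start of round $i$, the algorithm holds an edge $e_i$ of weight $w_i$. For $y=1,2,\dots$, the strategy presents, one at a time, $p$ edges of weight $y$. The $j$-th of them consists of the $j$-th vertex of $e_i$ and $p-1$ new vertices. As soon as the algorithm accepts one of these edges, that edge becomes $e_{i+1}$ and the round ends.

Accepting $e_{i+1}$ forces the removal of $e_i$, so the algorithm never holds two edges of the gadget. If it ever holds none, the strategy stops, because $w_0\ge\rho$. The strategy also stops if an edge of weight $\lceil\rho w_i\rceil$ is rejected in round $i$. Thus round $i$ has at most $p\lceil\rho w_i\rceil$ edges, and $w_{i+1}\le\lceil\rho w_i\rceil$. It therefore suffices to bound the number of rounds.

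Suppose that round $N\ge2$ starts. For $1\le i\le N$, the matching $\{e_0\}$ did not stop the strategy when $e_i$ was accepted. Hence $w_i>w_0/\rho\ge R/(R-\rho)$, which implies
$$w_i-1\ge\frac\rho R\,w_i>0. \tag{4}$$

Fix $1\le t<N$, and consider the moment just before $e_{t+1}$ is presented. In each round $i\le t$, the algorithm has rejected $p$ edges of weight $w_{i+1}-1$, one through each vertex of $e_i$. Take all $p$ of them for $i=t$. For each $i<t$, take the $p-1$ of them that are disjoint from $e_{i+1}$. A vertex of $e_i\setminus e_{i+1}$ appears in no later round, so the chosen edges form a matching.

The strategy has not stopped, so this matching weighs less than $\rho w_t$. Write $s_t=w_1+\dots+w_t$ and $s_0=0$. By (4), we get $(p-1)s_t+pw_{t+1}<Rw_t$, or equivalently,
$$p\,s_{t+1}<(R+1)s_t-R\,s_{t-1}.$$
Let $q_t=s_{t+1}/s_t>0$. Then $pq_1<R+1$. For $2\le t<N$, the inequality $pq_{t-1}+R/q_{t-1}\ge2\sqrt{pR}$ gives
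$$pq_t<R+1-\frac R{q_{t-1}}\le pq_{t-1}-\zeta,\qquad\text{where}\quad\zeta=2\sqrt{pR}-R-1 .$$
We have $\zeta=p-1-(\sqrt R-\sqrt p)^2$. This is positive because
$$\sqrt p-\sqrt{p-1}<1<\sqrt R<\sqrt p+\sqrt{p-1}.$$
It follows that $0<pq_{N-1}<R+1-(N-2)\zeta$. This bounds $N$ in terms of $p$ and $\rho$, and completes the proof. ∎

## 4 Algorithms

This section proves Theorems 3 and 4. Elements that are dependent on their own are ignored. We assume that every element lies in at least one ground set $\mathcal N_\ell$, which can be arranged by adding a free matroid.

Both algorithms give each held element $v$ a non-negative *price* $\pi(v)$, which never decreases while $v$ is held. Both use the following exchange step, called Exchange-Candidate in [FKK18]. Let $S$ be the held set when $u$ arrives. For each $\ell$ such that $(S+u)\cap\mathcal N_\ell$ is dependent, let $x_\ell(u)$ be a cheapest element other than $u$ in the unique circuit of this set. Let $U(u)$ be the set of these elements. Then $(S\setminus U(u))+u$ is independent. We call the current value of $\pi(U(u))$ the *cost* $c(u)$. This step takes $O(km)$ independence queries.

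Let $A$ be the set of elements that are ever accepted, and let $\bar\pi(v)$ be the last price of $v\in A$. For $\tau>0$, let $A_{\ell,\tau}=\{v\in A\cap\mathcal N_\ell:\bar\pi(v)\ge\tau\}$. The next lemma is a rank formulation of the charging arguments of [Ash11, CGQ15].

**Lemma 10.**
$$c(OPT\setminus A)+\bar\pi(OPT\cap A)\le\sum_{\ell=1}^m\int_0^\infty\operatorname{rank}_\ell(A_{\ell,\tau})\,d\tau\le p\,\bar\pi(A).$$

*Proof.* Fix $\ell$, and give each $o\in OPT\cap\mathcal N_\ell$ a charge. For $o\in A$, the charge is $\bar\pi(o)$. For $o\notin A$, it is the price of $x_\ell(o)$ when $o$ arrived, or $0$ if $x_\ell(o)$ is undefined.

Every element with charge at least $\tau>0$ is spanned by $A_{\ell,\tau}$ in the $\ell$-th matroid. For $o\notin A$, this holds because $x_\ell(o)$ was cheapest in its circuit and prices do not decrease. Since $OPT$ is independent, there are at most $\operatorname{rank}_\ell(A_{\ell,\tau})$ such elements. Integrating over $\tau$ and summing over $\ell$ proves the first inequality. The second follows from $\operatorname{rank}_\ell(A_{\ell,\tau})\le|A_{\ell,\tau}|$. ∎

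Our first algorithm splits the held set into two colors, $S=S^1\cup S^2$. It has a parameter $\theta>1$, and its prices never change.

> **Algorithm 1.** Start with $S^1=S^2=\varnothing$. For every arriving element $u$:
>
> 1. Choose $j\in\{1,2\}$ maximizing $f(u\mid S^j)$, and let $\pi(u)$ be this maximum.
> 2. If $\pi(u)\ge\theta c(u)$, remove $U(u)$ from $S$ and add $u$ to $S^j$.
>
> At the end, output the better of $S^1$ and $S^2$.

**Lemma 11.** *Algorithm 1 satisfies $c(OPT\setminus A)+\pi(OPT\cap A)\le(p-1)\pi(A)+\pi(S_n)$.*

*Proof.* Let $E_\ell$ be the set of elements that were removed as $x_\ell(u)$ for some accepted element $u$. When $v$ enters $E_\ell$, every other element of its circuit, including $u$, belongs to $A$ and has price at least $\pi(v)$. None of these elements enters $E_\ell$ in this step or in an earlier one.

By backward induction on time, $A_{\ell,\tau}\setminus E_\ell$ therefore spans $A_{\ell,\tau}$. So the $\ell$-th integral in Lemma 10 is at most $\pi(A\cap\mathcal N_\ell)-\pi(E_\ell)$. The sets $E_\ell$ cover $A\setminus S_n$, and summing over $\ell$ gives the bound $p\,\pi(A)-\pi(A\setminus S_n)$. ∎

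*Proof of Theorem 3.* Let $A^j$ be the set of elements ever given color $j$, and let $S^j_n$ be the final value of $S^j$. Adding elements in their order of arrival and using submodularity, we get
$$f(A^j)\le f(\varnothing)+\pi(A^j),\qquad f(S_n^j)\ge f(\varnothing)+\pi(S_n^j).$$
In particular, the output has value at least $f(\varnothing)+\pi(S_n)/2$. The acceptance rule gives $\pi(A\setminus S_n)\le\pi(A)/\theta$, and so $\pi(A)\le\frac\theta{\theta-1}\pi(S_n)$.

The sets $A^1$ and $A^2$ are disjoint, and $f(o\mid A^j)\le\pi(o)$ whenever $o\notin A^j$. A rejected element has $\pi(o)<\theta c(o)$. Together with Lemma 11, these facts give
$$
\begin{aligned}
f(OPT)&\le f(OPT\cup A^1)+f(OPT\cup A^2)\\
&\le2f(\varnothing)+\pi(A)+\pi(OPT\cap A)+2\theta\,c(OPT\setminus A)\\
&\le2f(\varnothing)+\pi(A)+2\theta\big[(p-1)\pi(A)+\pi(S_n)\big]\\
&\le2f(\varnothing)+\frac{\theta(2p\theta-1)}{\theta-1}\,\pi(S_n).
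\end{aligned}
$$
For $\theta=1+\sqrt{1-1/(2p)}$, the last fraction equals $4p-1+2\sqrt{2p(2p-1)}=\rho_{2p}$. Hence $f(OPT)$ is at most $2\rho_{2p}$ times the value of the output. The algorithm stores one color and one price per held element, and makes $O(1)$ value queries per arrival. ∎

### 4.1 Proof of Theorem 4

Algorithm 1 makes no promise about $f(S^1\cup S^2)$. To keep the held set itself valuable, we use $r\ge8$ colors and occasionally discard some of them. Set
$$\eta=1/r,\qquad\lambda=1/3,\qquad\theta=3/2 .$$
For $J\subseteq[r]=\{1,\dots,r\}$, let $S^J$ and $A^J$ consist of the elements of $S$ and $A$, respectively, whose colors lie in $J$.

When $u$ arrives, let $d_u(J)=f(u\mid S^J)$ and $\tau(u)=\theta c(u)/(\lambda-\eta)$. Consider the following system in the variables $w,z_1,\dots,z_r$:
$$w\ge\tau(u),\qquad z\ge0,\qquad z([r])\le(1+\eta)w,\qquad w-z(J)\le d_u(J)\quad\forall J\subseteq[r]. \tag{5}$$
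A solution certifies that $u$ is worth at least $w$, less a penalty $z_i$ for each color $i$ that is present.

An accepted element $u$ stores a solution $(w_u,z_u)$, a color $j(u)$, and the number $h_u=d_u(\{j(u)\})$. It also stores the set $J_u$ of colors that have not been cleared since its arrival. Its *credit* and its price are
$$b_u=\begin{cases}h_u&\text{if }J_u=\{j(u)\},\\ w_u-z_u(J_u)&\text{otherwise,}\end{cases}\qquad\qquad\pi(u)=b_u+\lambda w_u+\eta^2h_u .$$

To *clear* a set $I$ of colors means to remove $S^I$ from $S$, and to delete $I$ from $J_v$ for every remaining element $v$. We denote by $\operatorname{gain}(I)$ the resulting increase in the total price of the remaining elements.

> **Algorithm 2.** Start with $S=\varnothing$. For every arriving element $u$, reject $u$ if (5) is infeasible. Otherwise:
>
> 1. Let $(w_u,z_u)$ be a solution of (5).
> 2. Take two colors with the smallest entries in $z_u$. Name them $j(u)$ and $j'(u)$ so that $d_u(\{j(u)\})\ge d_u(\{j'(u)\})$.
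> 3. Remove $U(u)$ from $S$, and add $u$ with color $j(u)$ and $J_u=[r]$.
> 4. While some $I\subseteq[r]$ has $\operatorname{gain}(I)>\theta\,\pi(S^I)$, clear $I$.

Let $\Phi=\pi(S_n)$ and $\Pi=\bar\pi(A)$.

**Observation 12.** *Every accepted element $u$ satisfies $z_u(\{j(u)\})\le2\eta w_u$ and $\pi(u)\ge\eta^2h_u\ge0$. Prices never decrease, the loop in Step 4 terminates, and $\Pi\le3\Phi$.*

*Proof.* We argue by induction over the arrivals, so we may assume $w_u\ge\tau(u)\ge0$. The second smallest entry of $z_u$ is at most $(1+\eta)w_u/(r-1)\le2\eta w_u$. By (5), it follows that $h_u\ge w_u-z_u(\{j(u)\})\ge0$. Hence $b_u$ does not decrease when $J_u$ shrinks.

Initially $b_u\ge-\eta w_u$, so
$$\pi(u)\ge(\lambda-\eta)w_u+\eta^2h_u\ge\theta c(u)+\eta^2h_u .$$
Every clearing has positive gain, and so shrinks some set $J_v$. Thus the loop terminates.

Finally, whenever Step 3 or Step 4 removes elements of total price $P$, the same step creates at least $\theta P$ of new price. Therefore $\Pi-\Phi\le\Pi/\theta$, which gives $\Pi\le3\Phi$. ∎

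We first show that the held set is worth a constant fraction of its price.

**Lemma 13.** *We have $f(S_n)\ge f(\varnothing)+\beta_r\Phi$, where*
$$\beta_r=\frac{1-\lambda\theta/(1-2\eta)-\eta\theta}{1+\lambda/(1-2\eta)+\eta^2}.$$
*Moreover, $0<\beta_r<1$ for $r\ge8$, and $\beta_r\to3/8$ as $r\to\infty$.*

*Proof.* Let $b$, $w$ and $h$ be the final sums of $b_v$, $w_v$ and $h_v$ over $v\in S_n$. An element of $S_n$ that arrived before $v$ was held when $v$ arrived, and its color has not been cleared since. So the marginal value of $v$ with respect to the earlier elements of $S_n$ is at least $d_v(J_v)\ge b_v$. Hence $f(S_n)\ge f(\varnothing)+b$.

At the end, no set of colors passes the test in Step 4. Applied to single colors, this gives $\sum_i\operatorname{gain}(\{i\})\le\theta\Phi$. An element $v$ contributes to this sum at least
$$z_v\big(J_v-j(v)\big)\ge w_v-z_v(\{j(v)\})-b_v\ge(1-2\eta)w_v-b_v .$$
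Thus $w\le(b+\theta\Phi)/(1-2\eta)$.

Next, clearing all colors except $j$ would raise the credit of each element $v$ of color $j$ to $h_v$, and its gain is at most $\theta\Phi$. Summing over $j$ gives $h\le b+r\theta\Phi$. Therefore
$$\Phi=b+\lambda w+\eta^2h\le b+\frac{\lambda(b+\theta\Phi)}{1-2\eta}+\eta^2b+\eta\theta\Phi,$$
which rearranges to $b\ge\beta_r\Phi$. The claims about $\beta_r$ follow by substituting the parameters. ∎

To bound the optimum, we need the following known lemma.

**Lemma 14** (Lemma 2.2 of [BFNS14])**.** *If $g$ is non-negative and submodular, and a random set $Y$ contains each element with probability at most $x$, then $\mathbb E[g(Y)]\ge(1-x)g(\varnothing)$.*

**Lemma 15.** *There is a constant $K_r$, depending only on $r$, such that*
$$f(OPT)\le K_r\big(f(\varnothing)+r^2\Pi\big)+\frac{\theta p}{\lambda-\eta}\,\Pi .$$

*Proof.* Put $\Gamma=f(\varnothing)+r^2\Pi$. Observation 12 gives $\sum_{v\in A}h_v\le r^2\Pi$. The marginal value of $v\in A^J$ with respect to the earlier elements of $A^J$ is at most $h_v$. Hence $f(A^J)\le\Gamma$ for every $J$. We split $OPT$ into a bounded number of classes and bound the value of each class.

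*Accepted elements.* For colors $j\ne j'$, let $O$ be the set of elements $o\in OPT\cap A$ with $j(o)=j$ and $j'(o)=j'$. The set $O$ is the intersection of $A^{\{j\}}$ and $O\cup A^{\{j'\}}$. Moreover, $f(o\mid A^{\{j'\}})\le d_o(\{j'\})\le h_o$ for $o\in O$. Thus
$$f(O)\le f(A^{\{j\}})+f(A^{\{j'\}})+\sum_{o\in O}h_o\le3\Gamma .$$
There are fewer than $r^2$ such classes.

*Rejected elements.* Let $\mathcal P$ be the polytope of pairs $(\nu,x)$ in which $\nu$ is a probability distribution over subsets $J\subseteq[r]$ and
$$\Pr_{J\sim\nu}[i\in J]\le x\le\frac1{1+\eta}\qquad\text{for all }i\in[r].$$
This polytope depends only on $r$.

Suppose $o$ is rejected, so that (5) is infeasible. Apply Farkas' lemma, with multipliers $y$, $x$ and $\nu_J$ for the first constraint, the third constraint and the last family of constraints, respectively. We obtain $y,x,\nu_J\ge0$ such that
$$\sum_J\nu_J=(1+\eta)x+y,\qquad\sum_{J\ni i}\nu_J\le x\quad\forall i,\qquad\sum_J\nu_Jd_o(J)<y\,\tau(o).$$
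If all $\nu_J$ were zero, then $y$ would be zero and the last inequality would fail. So we may scale the multipliers to have $\sum_J\nu_J=1$. Then $(\nu,x)\in\mathcal P$ and
$$\mathbb E_{J\sim\nu}[d_o(J)]<\big(1-(1+\eta)x\big)\tau(o).$$
Both sides are affine in $(\nu,x)$, so this inequality also holds at some vertex of $\mathcal P$. Assign $o$ to such a vertex.

Let $O$ be the set of elements of $OPT\setminus A$ assigned to a vertex $(\nu,x)$. For $J\sim\nu$, the set $A^J$ contains each element with probability at most $x$. Applying Lemma 14 to $g(Y)=f(O\cup Y)$, we get
$$(1-x)f(O)\le\mathbb E\big[f(O\cup A^J)\big]\le\Gamma+\sum_{o\in O}\mathbb E[d_o(J)]\le\Gamma+(1-x)\tau(O).$$
Since $1-x\ge1/(r+1)$, this gives $f(O)\le(r+1)\Gamma+\tau(O)$.

The value $f(OPT)$ is at most the sum of the values of the classes. By Lemma 10, $\tau(OPT\setminus A)\le\theta p\,\Pi/(\lambda-\eta)$. The lemma follows with $K_r=3r^2+(r+1)V_r$, where $V_r$ is the number of vertices of $\mathcal P$. ∎

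*Proof of Theorem 4.* Observation 12 and Lemma 13 give $\Pi\le3\big(f(S_n)-f(\varnothing)\big)/\beta_r$. Substituting this into Lemma 15 yields
$$f(OPT)\le\Big(\frac{3\theta}{(\lambda-\eta)\beta_r}\,p+\frac{3r^2K_r}{\beta_r}\Big)f(S_n).$$
As $r\to\infty$, the coefficient of $p$ tends to $\frac{9/2}{(1/3)(3/8)}=36$. So it is at most $36+\varepsilon$ for some $r$ that depends only on $\varepsilon$.

The algorithm never uses $n$. It stores $O(r)$ numbers per held element and a linear system whose size depends only on $r$. Each arrival takes $O(2^r)$ value queries and $O(km)$ independence queries. ∎

## 5 Conclusion

The guarantee of Sample-Streaming for non-monotone objectives depends essentially on its randomness. A preemptive algorithm that is deterministic, withstands an adaptive adversary, or succeeds with high probability needs ratio $16p-O(1)$, and this is tight up to an additive constant. Requiring the held set to be good at all times makes the problem strictly harder for every $p\ge2$. For that model we have placed the optimal leading constant between $12+8\sqrt2$ and $36$, and its exact value remains open.
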